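# Asymptotically Maximin Selection of Gaussian Variance Structure in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice between a diagonal and an arbitrary covariance matrix, given $n$ independent $d$-variate Gaussian observations with known mean and $d/n\to c\in(0,\infty)$. The alternatives are all covariance matrices for which half the log Hadamard ratio, the growth rate of the log Bayes factor in fixed dimension, is at least a fixed $\rho>0$. Nothing else is assumed about their spectra. For every $c$, $\rho$ and significance level, we prove that the maximin power converges to that of an explicit Gaussian sequence problem, and we solve that problem in two cases. Put $\rho_c=-\frac12\{c+\log(1-c)\}$ for $c<1$ and $\rho_c=\infty$ otherwise. If $\rho<\rho_c$, the limit is attained by thresholding, at a frequentist critical value, the conjugate evidence ratio with an estimated diagonal rate matrix and an explicit prior sample size proportional to $n$. No other proportion attains it. If $c<1$, the likelihood ratio statistic underlying BIC attains the limit if and only if $\rho$ is an integer multiple of $\rho_c$. The same limit holds for testing sphericity under the corresponding separation.

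*Keywords:* Model selection, Bayesian evidence, maximin test, total correlation, random matrices

## 1 Introduction

A model selection criterion is useful to the extent that it detects structure which is present and ignores structure which is not. Consistency in fixed dimension does little to distinguish criteria in this respect. A sharper standard is to fix the amount of structure and compare a criterion's worst-case performance with the best that any procedure can achieve.

Pisano, Naiman and Priebe (2021) advocate the Bayesian evidence as a frequentist criterion for data $X_1,\dots,X_n\overset{i.i.d.}{\sim}N_d(0,\Sigma)$. Their three candidates for $\Sigma$ are arbitrary (Model $A$), diagonal (Model $D$) and constant diagonal (Model $C$). For fixed $d$ they identify the growth rate of the log Bayes factor $\log(E_A/E_D)$ as half the log Hadamard ratio,
$$
h(\Sigma)=\frac12\log\frac{\prod_i\Sigma_{ii}}{|\Sigma|}.
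$$
This is also the total correlation, that is, the Kullback–Leibler divergence from $N_d(0,\Sigma)$ to Model $D$. Their simulations have $d$ comparable to $n$, where fixed-dimension theory gives no guidance. They ask what happens when the off-diagonal entries of the estimated Wishart rate matrix are set to zero, and when the shape hyperparameter is chosen with more care.

We let $d/n\to c\in(0,\infty)$ and find the largest power that a test of Model $D$ can guarantee over the whole set $\{\Sigma:h(\Sigma)\ge\rho\}$. There are three main results.

1. The maximin power converges to the value of a Gaussian sequence problem (Theorem 3.1).
2. If $\rho<\rho_c$, which covers every $\rho$ when $c\ge1$, a single nearly collinear combination of the variables is least favorable. The calibrated evidence ratio with zeroed off-diagonal entries is then asymptotically maximin, for exactly one ratio of prior to actual sample size (Theorem 3.2).
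3. If $c<1$, the calibrated BIC difference is asymptotically maximin at $\rho=\rho_c,2\rho_c,3\rho_c,\dots$ and at no other separation (Theorem 3.3).

The closest minimax results use Frobenius separation. Cai and Ma (2013) found the optimal rate for testing $\Sigma=I$ and exhibited a test that outperforms the corrected likelihood ratio test in their setting. Leung and Shao (2019) proved the rate optimality of Rao's test of independence.

Exact power envelopes are known for a fixed number of positive spikes. They are due to Onatski, Moreira and Hallin (2013, 2014), who showed that shifted log-determinants are optimal against specified spikes. The covariance kernel in our limit is theirs. See also Dobriban (2017) and, for negative spikes, Perry et al. (2018). Limit laws for sample correlation matrices appear in Jiang and Yang (2013), Gao et al. (2017) and Jiang (2019), and Choi, Ng and Lim (2017) proposed a ridge-regularized likelihood ratio test. To our knowledge, the exact maximin power over a Kullback–Leibler alternative, and the role of the integers in it, have not been found before.

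Section 2 gives the asymptotics of the evidence ratio under arbitrary covariance matrices. Section 3 contains the optimality theorems, which Section 4 illustrates numerically. Section 5 extends them to multivariate regression, and Section 6 discusses their limits. Longer proofs are in the Appendix.

### 1.1 Notation and Terminology

All limits are taken as $n\to\infty$ with $d/n\to c\in(0,\infty)$. Let $s_n=\sum_kX_kX_k^\top$, and let $R$ and $P$ be the correlation matrices of $s_n$ and $\Sigma$. The diagonal part of a matrix $M$ is $M_\circ$, its determinant is $|M|$, and its operator and Frobenius norms are $\|M\|$ and $\|M\|_F$. We write $(n)_s$ for the falling factorial, $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

For $x<1$ define
$$
\varphi(x)=-\tfrac12\{x+\log(1-x)\},
$$
so that $\varphi(x)=\sum_{r\ge2}x^r/(2r)$ when $|x|<1$. If $P$ has eigenvalues $1-x_i$, then $\sum_ix_i=0$ and $h(\Sigma)=\sum_i\varphi(x_i)$. We set $\rho_c=\varphi(c)$ for $c<1$ and $\rho_c=\infty$ for $c\ge1$.

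A test $\psi\in[0,1]$ is the probability of selecting Model $A$. For $\rho>0$ and $\alpha\in(0,1)$, the *maximin power* is
$$
\beta_n(\rho,\alpha)=\sup_\psi\ \inf_{h(\Sigma)\ge\rho}\mathbb E_\Sigma\psi,
$$
where the supremum is over all tests of level $\alpha$ on Model $D$. A sequence of tests is *asymptotically maximin* if its size is at most $\alpha+o(1)$ and its worst-case power is at least $\beta_n(\rho,\alpha)-o(1)$. An $o(1)$ excess in size can always be removed by multiplying the test by $1-o(1)$.

## 2 Evidence in Proportional Dimension

### 2.1 Evidence with an Estimated Rate Matrix

For prior sample size $m>0$, the conjugate prior on $\frac12\Sigma^{-1}$ in Model $A$ is Wishart with shape $\alpha_A=(m+d+1)/2$ and rate matrix $B$. Its evidence is
$$
E_A=\frac{\Gamma_d(n/2+\alpha_A)}{\pi^{nd/2}\,\Gamma_d(\alpha_A)}\;\frac{|B|^{\alpha_A}}{|s_n+B|^{n/2+\alpha_A}}.
$$
Put $\kappa=m/n$ and
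$$
T_\kappa=-\tfrac12\log|R+\kappa I|.
$$
With the empirical Bayes rates of Pisano et al. (2021), $E_D\propto|(s_n)_\circ|^{-n/2}$ and $E_C\propto(\operatorname{tr}s_n)^{-nd/2}$ as functions of the data.

Their choice $B=\kappa s_n$ gives $\log(E_A/E_D)=nT_0+\text{const}$ for every $m$. Up to an additive constant, this is the log-likelihood ratio and the BIC difference. The zeroed choice $B=\kappa(s_n)_\circ$ gives instead
$$
\log(E_A/E_D)=(n+m+d+1)\,T_\kappa+\text{const},
$$
which is finite even when $d>n$. Once the critical value is set by a significance level, all of these criteria are therefore tests based on some $T_\kappa$ with $\kappa\ge0$.

Although its rate matrix is estimated, the zeroed evidence is equivalent to a proper Bayes factor. The construction adapts that of Kiefer and Schwartz (1965).

**Proposition 2.1.** *Let $n,d\ge2$ and $\kappa>0$. For $\eta\in\mathbb R^d$, set $\Sigma^{-1}=I+\eta\eta^\top+\kappa(\eta\eta^\top)_\circ$ in Model $A$ and $\Sigma^{-1}=I+(\eta\eta^\top)_\circ$ in Model $D$. In each model give $\eta$ a density proportional to $|\Sigma|^{n/2}$. Both priors are proper, and their Bayes factor is $e^{T_\kappa}/\mathbb E_Ie^{T_\kappa}$. Every test $\mathbf 1\{T_\kappa>t\}$ is admissible.*

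### 2.2 Asymptotics of Bayes Factors

It is convenient to index $\kappa$ by $a\in\mathcal A=\{a\in(0,1]:ca<1\}$, through
$$
\kappa=\kappa(a)=\frac{(1-a)(1-ca)}{a}.
$$
This map is strictly decreasing and takes every positive value. The value $\kappa=0$ corresponds to $a=1$ and occurs only when $c<1$. Define
$$
\Lambda_n(\kappa)=\sum_{s=0}^{\min(n,d)}\binom ds\frac{(n)_s}{n^s}\kappa^{d-s},\qquad
\sigma_a^2=\varphi(ca^2),\qquad
U_a=T_\kappa+\tfrac12\log\Lambda_n(\kappa)-\sigma_a^2,
$$
and
$$
h_a(P)=-\tfrac12\log|(1-a)I+aP|=\sum_i\varphi(ax_i).
$$

**Theorem 2.2.** *Let $P=P_n$ be any sequence of positive definite correlation matrices.*

*(i) If $\|P-I\|_F$ is bounded, then for each finite $F\subset\mathcal A$ the vector $(U_a-h_a(P))_{a\in F}$ converges in law to a centered Gaussian vector with covariances $\varphi(caa')$.*

*(ii) If $\|P-I\|_F\to\infty$, then $U_a\to\infty$ in probability for each $a\in\mathcal A$.*

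Thus the evidence responds to the Hadamard ratio of a shrunken correlation matrix. Every sequence has a subsequence covered by (i) or (ii), which lets us compute the worst case.

**Theorem 2.3.** *Let $a\in\mathcal A$, $t\in\mathbb R$ and $\rho>0$, and let $x\in(0,1)$ solve $\varphi(x)=\rho$. Then $\mathbb P(U_a>t)\to\Phi(-t/\sigma_a)$ uniformly over Model $D$, and*
$$
\inf_{h(\Sigma)\ge\rho}\mathbb P_\Sigma(U_a>t)\to\Phi\!\left(\frac{\varphi(ax)-t}{\sigma_a}\right).
$$

We write $\psi_a=\mathbf 1\{U_a>\sigma_az_\alpha\}$ for the calibrated test. When $c<1$, $\psi_1$ is the calibrated BIC rule.

## 3 Maximin Selection of Variance Structure

### 3.1 The Limiting Problem

Consider observations
$$
Y_r=\mu_r+\xi_r,\qquad r=2,3,\dots,
$$
where the $\xi_r$ are independent standard normal variables. For a finite sequence $\mathbf x=(x_1,\dots,x_j)$ with all $|x_i|<\min(1,\sqrt c)$, put
$$
\mu_r(\mathbf x)=\frac1{\sqrt{2r}}\sum_i\Big(\frac{x_i}{\sqrt c}\Big)^r,
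\qquad\text{so that}\qquad
\langle\mu(\mathbf x),\mu(\mathbf x')\rangle=\sum_{i,l}\varphi(x_ix_l'/c).\tag{1}
$$
Let $\mathcal X_\rho$ be the set of such sequences, of any length, with $\sum_i\varphi(x_i)>\rho$. Let $\beta^*(\rho,\alpha)$ be the maximin power of level-$\alpha$ tests of $\mu=0$ against $\{\mu(\mathbf x):\mathbf x\in\mathcal X_\rho\}$.

**Theorem 3.1.** *For all $c\in(0,\infty)$, $\rho>0$ and $\alpha\in(0,1)$, we have $\beta_n(\rho,\alpha)\to\beta^*(\rho,\alpha)$.*

In this problem the counterpart of $U_a$ is
$$
G_a=\langle Y,\mu(ca)\rangle=\sum_{r\ge2}\frac{(a\sqrt c)^r}{\sqrt{2r}}\,Y_r.
$$
Under $\mu(\mathbf x)$ these variables have means $\sum_i\varphi(ax_i)$ and covariances $\varphi(caa')$, as in Theorem 2.2.

### 3.2 The Optimal Prior Sample Size

**Theorem 3.2.** *Suppose $0<\rho<\rho_c$. Let $x\in(0,\min(c,1))$ solve $\varphi(x)=\rho$, and put $\delta=\sqrt{\varphi(x^2/c)}$. Then*
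$$
\beta^*(\rho,\alpha)=\Phi(\delta-z_\alpha).
$$
*The test $\psi_a$ is asymptotically maximin if and only if $a=x/c$, that is, if and only if the prior sample size is*
$$
m=\frac{(1-x)(c-x)}{x}\,n.
$$
*Under the priors of Proposition 2.1 with this $\kappa=m/n$, selecting the model with the larger evidence gives a worst-case sum of the two error probabilities that tends to $2\Phi(-\delta/2)$. No sequence of tests has a smaller lower limit.*

The optimal $m$ does not depend on the level. When $c>1$ we have $\delta^2<\varphi(1/c)$ for every $\rho$, so no fixed amount of total correlation guarantees power near one.

### 3.3 When BIC Is Optimal

**Theorem 3.3.** *Suppose $c<1$ and $\rho>0$. The worst-case power of $\psi_1$ tends to $\Phi(\rho/\sqrt{\rho_c}-z_\alpha)$, and $\psi_1$ is asymptotically maximin if and only if $\rho/\rho_c$ is an integer. In general, if $j=\lceil\rho/\rho_c\rceil$ and $y\in(0,c]$ solves $j\varphi(y)=\rho$, then*
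$$
\Phi\big(\rho/\sqrt{\rho_c}-z_\alpha\big)\le\beta^*(\rho,\alpha)\le\Phi\big(j\sqrt{\varphi(y^2/c)}-z_\alpha\big).\tag{2}
$$

The integers enter for a geometric reason. All the alternatives lie in the half-space $\langle\mu,\mu(c)\rangle\ge\rho$, whose point nearest the origin is $(\rho/\rho_c)\mu(c)$. That point corresponds to $\rho/\rho_c$ population eigenvalues equal to $1-c$, and a multiplicity must be a whole number.

### 3.4 Constant Diagonal Variance (Model $C$)

The growth rate of $\log(E_A/E_C)$ in fixed dimension is
$$
h^C(\Sigma)=\frac d2\log\frac{\operatorname{tr}\Sigma/d}{|\Sigma|^{1/d}}=h(\Sigma)+h^C(\Sigma_\circ).
$$
If $T^C=h^C((s_n)_\circ)$, then $\log(E_D/E_C)=nT^C+\text{const}$.

**Theorem 3.4.** *For all $c\in(0,\infty)$, $\rho>0$ and $\alpha\in(0,1)$, the maximin power of level-$\alpha$ tests of Model $C$ against $\{h^C(\Sigma)\ge\rho\}$ tends to $\beta^*(\rho,\alpha)$. Moreover, whenever $\|P-I\|_F$ is bounded,*
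$$
T^C=c/2+h^C(\Sigma_\circ)\{1+o_p(1)\}+o_p(1).\tag{3}
$$

By (3), the calibrated evidence distinguishes $C$ from $D$ with vanishing error at any fixed separation. In the three-way choice, all of the limiting error therefore comes from the comparison with $A$.

## 4 Numerical Illustration

Call $\delta$ the effect size of a test whose limiting worst-case power is $\Phi(\delta-z_\alpha)$. The values below are evaluations of the formulas in Theorems 3.2 and 3.3, not simulations.

| $c$ | $x$ | $\rho$ | Optimal $m/n$ | Evidence effect size | BIC effect size |
|---|---|---|---|---|---|
| 0.9 | 0.5 | 0.097 | 0.400 | 0.154 | 0.115 |
| 0.99 | 0.9 | 0.701 | 0.010 | 0.666 | 0.522 |
| 1.1 | 0.9 | 0.701 | 0.022 | 0.546 | undefined |
| 2 | 0.9 | 0.701 | 0.122 | 0.239 | undefined |

The effect sizes available when $\rho<\rho_c$ are small unless $c$ is near one. When $c<1$ and $\rho$ is large, BIC is close to optimal even between the integer multiples. For $c=0.5$ and $\rho=1$, the two effect sizes in (2) are about $3.218$ and $3.219$.

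## 5 Variance Selection in Multivariate Linear Regression

Consider the Gaussian linear model with a fixed design of rank $p$, unknown coefficients and residual covariance $\Sigma$, and suppose $d/(n-p)\to c$. Theorems 2.2 and 2.3, and the maximin conclusions of Section 3, remain valid with $n$ replaced by $n-p$ and $s_n$ by the residual sum of products.

To see this, rotate the data into $n-p$ vectors with law $N_d(0,\Sigma)$ and $p$ independent vectors with covariance $\Sigma$ and unrestricted means. Our tests can be applied to the first group. For the converse, every covariance matrix used in our upper bound on power satisfies $\Sigma\prec2I$. Given $\Sigma$, draw the unknown means independently from $N_d(0,2I-\Sigma)$. The vectors of the second group then have law $N_d(0,2I)$ and carry no information about $\Sigma$.

## 6 Discussion

For Gaussian data in proportional dimension, zeroing the off-diagonal entries of the estimated rate matrix turns the likelihood ratio statistic into a family indexed by the prior sample size. When $\rho<\rho_c$, this family contains an asymptotically maximin rule. The optimal prior sample size is of order $n$ and depends on the separation to be detected. This criterion for choosing it differs from maximizing the evidence, as is done in covariance estimation (Hannart and Naveau, 2014).

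Two limitations should be kept in view. First, the optimality of the conjugate evidence and of BIC concerns calibrated critical values. We claim optimality for the critical value zero only under the priors of Proposition 2.1. Second, when $c<1$ and $\rho/\rho_c$ is a non-integer greater than one, we characterize the limit and bound it by (2), but we have no closed form for it.

## Appendix

### Preliminary Lemmata

The law of $R$ depends only on $P$. Let $Z$ be a $d\times n$ standard Gaussian matrix, and put
$$
W=ZZ^\top/n,\qquad S=P^{1/2}WP^{1/2},\qquad\Delta=P-I.
$$
We may take $R$ to be the correlation matrix of $S$. Besides the Gaussian Poincaré and concentration inequalities, we use three known facts.

**(F1)** (Bai and Silverstein, 2004; see Wang and Yao, 2013, for the form on the unit circle.) Take finitely many real functions analytic near $[(1-\sqrt c)^2\mathbf 1\{c<1\},(1+\sqrt c)^2]$. After deterministic centering, the statistics $\operatorname{tr}f(W)$ are jointly asymptotically normal with covariances $2\sum_{r\ge1}rf_rg_r$, where
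$$
f\big(1+c+\sqrt c\,(z+z^{-1})\big)=f_0+\sum_{r\ge1}f_r(z^r+z^{-r}),\qquad|z|=1.
$$

**(F2)** (Chen, Dafnis and Paouris, 2015, Theorem 1.) Let $V_1,\dots,V_d$ be standard Gaussian vectors that are jointly Gaussian with joint covariance at most $qI$. Then $\mathbb E\prod_if_i(V_i)\le\prod_i\{\mathbb Ef_i(V_i)^q\}^{1/q}$ for nonnegative $f_i$. We apply this to the rows of $P^{1/2}Z$, with any $q\ge\|P\|$.

**(F3)** If a simple null law dominates all the alternatives, then a maximin level-$\alpha$ test exists. Its worst-case power is the infimum, over finitely supported priors, of the Neyman–Pearson power against the mixture. This is the minimax theorem on the weak-$*$ compact set of level-$\alpha$ tests.

**Lemma 1.** *Let $x_1,\dots,x_d<1$.*

*(a) $\sum_i\varphi(x_i)\ge\varphi\big(-(\sum_ix_i^2)^{1/2}\big)$.*

*(b) If $a\in(0,1]$, $x\in(0,1)$ and $\sum_i\varphi(x_i)\ge\varphi(x)$, then $\sum_i\varphi(ax_i)\ge\varphi(ax)$.*

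*Proof.* We have $\varphi(ay)=\frac12y^2\int_0^ag_y(t)\,dt$, where $g_y(t)=t/(1-ty)$. Thus $\varphi(y)/y^2$ is increasing, which gives (a).

The derivative in $y$ of $\log\int_0^ag_y$ is $\int_0^ag_y^2\big/\int_0^ag_y$. This increases with $a$, because $g_y$ increases with $t$. Hence $\varphi(ay)/\varphi(y)$ is nonincreasing in $y$. If some $x_i\ge x$, then (b) is immediate. Otherwise, sum the inequalities $\varphi(ax_i)\ge\varphi(x_i)\varphi(ax)/\varphi(x)$. ∎

The next proof uses the conditioning argument of Narain (1950).

**Lemma 2.** *For $\kappa\ge0$ and $0<t\le1$, we have $\mathbb E_P|R+\kappa I|\le\mathbb E_{I+t\Delta}|R+\kappa I|$.*

*Proof.* Expanding in principal minors,
$$
|R+\kappa I|=\sum_{J\subset\{1,\dots,d\}}\kappa^{d-\#J}|R_J|.\tag{4}
$$
Only the minors with $2\le s=\#J\le n$ are random. Fix $i\in J$ and condition on the other variables in $J$. Then $|R_J|/|R_{J\setminus i}|$ has the law of
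$$
\frac{\chi^2_{n-s+1}}{\chi^2_{n-s+1}+\chi^2_{s-1}(\lambda)},
$$
with independent chi-squares. The noncentrality $\lambda$ is the squared norm of the conditional mean of variable $i$, divided by its conditional variance. Adding independent Gaussian noise to variable $i$ cannot raise $\lambda$, so it cannot lower $\mathbb E|R_J|$. Doing this for each variable in turn transforms $P$ into $P+(t^{-1}-1)I$, whose correlation matrix is $I+t\Delta$. ∎

**Lemma 3.** *Suppose $\|\Delta\|_F\le M$. For $a\in\mathcal A$ put $T^*_\kappa=-\frac12\log|W+\kappa I|+\frac a2\operatorname{tr}W$. Then $\operatorname{Var}(T_\kappa-T_\kappa^*)\to0$. Also,*
$$
\operatorname{Var}\Big(\sum_i\log S_{ii}-\operatorname{tr}W\Big)=O(1/n),\tag{5}
$$
*with a constant depending only on $M$ and an upper bound for $d/n$.*

*Proof.* In this proof, order statements about random quantities hold in every fixed $L^p$. Each $S_{ii}$ has law $\chi^2_n/n$, and $\|P^{1/2}-I\|_F\le M$. It follows that
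$$
\|W\|,\quad\|S_\circ^{-1}\|,\quad\|S_\circ-I\|_F,\quad\|S_\circ^{-1}-I\|_F,\quad\|S-W\|_F
$$
are all $O(1)$. The functions of $Z$ below are smooth off finitely many subspaces of codimension $n$. They and their gradients are square integrable, so the Poincaré inequality applies.

The function in (5) has gradient $\frac2n(P^{1/2}S_\circ^{-1}P^{1/2}-I)Z$. Its squared norm is at most $\frac4n\|W\|\,\|P^{1/2}S_\circ^{-1}P^{1/2}-I\|_F^2=O(1/n)$, which proves (5). This also settles the case $\kappa=0$, since
$$
T_0-T_0^*=-\tfrac12\log|P|+\tfrac12\Big(\sum_i\log S_{ii}-\operatorname{tr}W\Big).
$$

Now let $\kappa>0$, so that $T_\kappa=-\frac12\log|S+\kappa S_\circ|+\frac12\log|S_\circ|$. Put $K=(S+\kappa S_\circ)^{-1}$ and $K^*=(W+\kappa I)^{-1}$. Then
$$
\nabla_Z(T_\kappa-T_\kappa^*)=\tfrac1n\big(P^{1/2}NP^{1/2}-N^*\big)Z,\qquad N=S_\circ^{-1}-K-\kappa K_\circ,\quad N^*=aI-K^*.
$$
The resolvent identity gives $\|K-K^*\|_F=O(1)$. Also $\|N\|=O(1)$, so $\|P^{1/2}NP^{1/2}-N\|_F=O(1)$. Hence
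$$
\|P^{1/2}NP^{1/2}-N^*\|_F\le\|(1-a)I-\kappa K^*_\circ\|_F+O(1).
$$
The entries $K^*_{ii}$ are identically distributed and bounded by $1/\kappa$. By orthogonal invariance and the Marchenko–Pastur law, they converge in probability to the positive solution of $g^{-1}=\kappa+(1+cg)^{-1}$. That solution is $g=a/(1-ca)$, for which $\kappa g=1-a$. The right side above is therefore $o(\sqrt d)$, and the expected squared gradient tends to zero. ∎

**Lemma 4.** *If $\|\Delta\|_F\le M$ and $a\in\mathcal A$, then $\mathbb E_P|R+\kappa I|=\{1+o(1)\}\,\Lambda_n(\kappa)\,e^{-2h_a(P)}$.*

*Proof.* Let $s=\#J\le n$. The Wishart matrix $nS_J$ has expected determinant $(n)_s|P_J|$, and weighting its law by its determinant raises the degrees of freedom to $n+2$. Hence
$$
\mathbb E_P|R_J|=\frac{(n)_s}{n^s}\,|P_J|\;\mathbb Ee^{V},\qquad V=\sum_{i\in J}\log(n/w_i),
$$
where the $w_i$ are the diagonal entries of a Wishart matrix with scale $P_J$ and $n+2$ degrees of freedom.

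Let $V_0$ be the same variable with scale $I$, built from the same Gaussian matrix. Then $\mathbb Ee^{V_0}=1$ and $\mathbb EV=\mathbb EV_0$. Applying (5) to both scales gives $\mathbb E(V-V_0)^2=O(1/n)$. By (F2), both $\mathbb Ee^{2V}$ and $\mathbb Ee^{2V_0}$ are at most $\{1+O(1/n)\}^s=O(1)$. Since $|e^V-e^{V_0}|\le|V-V_0|(e^V+e^{V_0})$, we obtain $\mathbb Ee^V\to1$ uniformly in $J$. Taking $s=d$ proves the lemma for $\kappa=0$.

For $\kappa>0$, (4) now gives
$$
\mathbb E_P|R+\kappa I|=\{1+o(1)\}\,\Lambda_n(\kappa)\,\mathbb E|P_J|.
$$
Here $J$ is a random subset, uniform given its size $s$, and $s$ has probabilities proportional to the terms of $\Lambda_n(\kappa)$. The ratio of consecutive terms is $(d-s)(1-s/n)/\{(s+1)\kappa\}$. It decreases in $s$, and it tends to $\kappa(a')/\kappa(a)$ when $s/d\to a'\in\mathcal A$. The terms thus decay geometrically outside any neighborhood of $s/d=a$, so $s/d\to a$ in probability.

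Write $\det(I+z\Delta)=\sum_re_rz^r$. Expanding $|P_J|$ in principal minors of $\Delta$ gives
$$
\mathbb E\big(|P_J|\,\big|\,s\big)=\sum_re_r\frac{(s)_r}{(d)_r}.
$$
Since $\operatorname{tr}\Delta=0$, the modulus of $\det(I+z\Delta)$ is at most $e^{|z|^2M^2/2}$. Cauchy's estimate then gives $|e_r|\le e^{2M^2}2^{-r}$. Therefore $\mathbb E|P_J|-|I+a\Delta|\to0$. Finally, $|I+a\Delta|=e^{-2h_a(P)}$ is bounded away from zero, because $a<1$ and $\|\Delta\|_F\le M$. ∎

### Proof of Proposition 2.1

The unnormalized prior densities are at most $\prod_i(1+\kappa\eta_i^2)^{-n/2}$ and $\prod_i(1+\eta_i^2)^{-n/2}$, which are integrable for $n\ge2$. Each density cancels the determinant in the likelihood and leaves a Gaussian integral in $\eta$. The two marginal densities are therefore proportional to
$$
e^{-\operatorname{tr}s_n/2}\,|s_n+\kappa(s_n)_\circ|^{-1/2}\qquad\text{and}\qquad e^{-\operatorname{tr}s_n/2}\,|(s_n)_\circ|^{-1/2}.
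$$
Their ratio is a constant multiple of $e^{T_\kappa}$ and has mean one under Model $D$, which identifies the constant. Each threshold test is Bayes for suitable prior odds. Ties have probability zero, so the Bayes test is essentially unique and hence admissible. ∎

### Proof of Theorem 2.2

*(i)* For $u=1+c+\sqrt c\,(z+z^{-1})$ we have
$$
u+\kappa=a^{-1}(1+a\sqrt c\,z)(1+a\sqrt c/z),\qquad a\sqrt c<1.
$$
Thus $f(u)=-\frac12\log(u+\kappa)+au/2$ has $f_1=0$ and $f_r=(-a\sqrt c)^r/(2r)$ for $r\ge2$. By (F1) and Lemma 3, there are constants $b_n(a)$ such that the variables $T_\kappa-b_n(a)$ converge jointly to a centered Gaussian vector with covariances $\varphi(caa')$.

To identify $b_n=b_n(a)$, we show that $e^{-2(T_\kappa-b_n)}$ is uniformly integrable.

Suppose first that $\kappa>0$. Divide each row $v$ of $P^{1/2}Z$ by $\max(\|v\|,\sqrt{n/2})$ to obtain a matrix $\tilde X$, and put $\tilde T=-\frac12\log|\tilde X\tilde X^\top+\kappa I|$. The row map is $\sqrt{2/n}$-Lipschitz, and the gradient of $\tilde T$ in $\tilde X$ has operator norm at most $1/(2\sqrt\kappa)$. So $\tilde T$ is an $O(1)$-Lipschitz function of $Z$. It equals $T_\kappa$ with probability tending to one, so $\tilde T-b_n$ is tight. By concentration, $\tilde T-b_n$ has bounded exponential moments of every order. From (4),
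$$
e^{-2\tilde T}\le e^{-2T_\kappa}\le e^{-2\tilde T}\prod_i\max\{1,(2S_{ii})^{-1}\}.\tag{6}
$$
Any fixed moment of one factor in this product exceeds one by an amount exponentially small in $n$. By (F2), all moments of the product are bounded, and uniform integrability follows from Hölder's inequality.

Suppose next that $\kappa=0$, so that $e^{-2T_0}=|P|\,|W|\prod_iS_{ii}^{-1}$. The determinant $|nW|$ is a product of independent $\chi^2_k$ variables with $n-d<k\le n$. As $c<1$, the centered variable $\log|W|-\mathbb E\log|W|$ has bounded exponential moments. The product $\prod_iS_{ii}^{-1}$ has bounded moments by (F2). Its logarithm has bounded mean, and bounded variance by (5). Hence $b_n-\mathbb ET_0$ is bounded, and uniform integrability follows again.

In both cases $e^{2b_n}\mathbb E_P|R+\kappa I|\to e^{2\sigma_a^2}$. Lemma 4 gives
$$
b_n=-\tfrac12\log\Lambda_n(\kappa)+h_a(P)+\sigma_a^2+o(1),
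$$
which proves (i).

*(ii)* Fix $M$ and put $P'=I+M\Delta/\|\Delta\|_F$. By Markov's inequality and Lemmas 2, 4 and 1(a),
$$
\mathbb P_P(U_a\le t)\le e^{2t+2\sigma_a^2}\,\frac{\mathbb E_{P'}|R+\kappa I|}{\Lambda_n(\kappa)}\le\{1+o(1)\}\,e^{2t+2\sigma_a^2-2\varphi(-aM)}.
$$
Now let $M\to\infty$. ∎

### Proof of Theorem 2.3

Under Model $D$ we have $P=I$, and Theorem 2.2(i) applies.

Any sequence of alternatives has a subsequence along which $\|\Delta\|_F$ is bounded or diverges. If it diverges, the power tends to one. If it is bounded, Lemma 1(b) gives $h_a(P)\ge\varphi(ax)$, and Theorem 2.2(i) gives the stated limit as a lower bound.

For the reverse inequality, take the compound symmetric $P$ with common correlation $-x/(d-1)$. It has $x_1=x$ and $x_i=-x/(d-1)$ for $i>1$. Thus $h(P)\ge\rho$ and $h_a(P)\to\varphi(ax)$. ∎

### Proof of Theorem 3.1

Let $Q_\mu$ denote the law of $Y$. Theorem 2.2(i) holds along every sequence, so it holds uniformly over sets on which $\|\Delta\|_F$ is bounded.

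**Step 1: priors and their second moments.** Fix $\mathbf x\in\mathcal X_\rho$ of length $j$. Put $\Theta=\operatorname{diag}(\mathbf x)$, $b=\max_i|x_i|$ and $\varepsilon=\operatorname{tr}\Theta/d$. Let $O$ be a uniformly random $d\times j$ orthonormal frame, and set
$$
F=O\Theta O^\top,\qquad\Sigma=(1+\varepsilon)I-F.
$$
For large $d$ we have $0\prec\Sigma\prec2I$. Since $\|F_\circ\|_F\to0$ in probability, so does $\|P-(I-F)\|_F$. Therefore $h_a(P)\to\sum_i\varphi(ax_i)$ in probability for every $a\in(0,1]$. In particular, $h(\Sigma)>\rho$ with probability tending to one. Under the mixture, $(U_a)$ converges in finite-dimensional law to $(G_a)$ under $Q_{\mu(\mathbf x)}$.

Let $L$ be the likelihood ratio of the mixture with respect to $\Sigma=I$. Gaussian integration gives
$$
\mathbb E_IL^2=\mathbb E\,|I-(\varepsilon I-F)(\varepsilon I-F')|^{-n/2},
$$
where $F'=O'\Theta O'^\top$ is an independent copy of $F$. The matrix inside the determinant acts as $1-\varepsilon^2$ off a subspace of dimension $2j$, and $\|FF'\|\le b^2<1$. With $H=O^\top O'$, its log-determinant is therefore
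$$
\log|I_j-\Theta H\Theta H^\top|-d\varepsilon^2+\varepsilon\operatorname{tr}\{(I-FF')^{-1}(F+F')\}+O(d^{-2}),
$$
uniformly in $O$ and $O'$.

Multiply this by $-n/2$. The terms after the first are then bounded, and their sum converges in probability to $-(\operatorname{tr}\Theta)^2/(2c)$. The matrix $\sqrt d\,H$ converges in law to a matrix $(g_{il})$ of independent standard normal variables, so the first term converges in law to $\sum_{i,l}x_ix_lg_{il}^2/(2c)$.

To pass to expectations, use Hölder's inequality for Schatten norms:
$$
-\log|I_j-\Theta H\Theta H^\top|\le\sum_{r\ge1}\frac{b^{2r}}r\operatorname{tr}(HH^\top)^r\le-b^2\log|I_j-HH^\top|.
$$
The last determinant is a Wilks statistic, the product of independent $\mathrm{Beta}((d-j-i+1)/2,\,j/2)$ variables for $i=1,\dots,j$. Its moment of order $-pnb^2/2$ is bounded whenever $pb^2<c$, and we may take $p>1$. This gives uniform integrability, and so by (1)
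$$
\mathbb E_IL^2\to e^{-(\operatorname{tr}\Theta)^2/(2c)}\prod_{i,l}(1-x_ix_l/c)^{-1/2}=e^{\|\mu(\mathbf x)\|^2}.\tag{7}
$$

**Step 2: the upper bound.** We match second moments, an idea from small subgraph conditioning (Janson, 1995) that Banerjee and Ma (2018) applied to spiked models.

The likelihood ratio $\ell=dQ_{\mu(\mathbf x)}/dQ_0$ has second moment $e^{\|\mu(\mathbf x)\|^2}$. Let $f$ be a bounded continuous function of finitely many coordinates. Expanding the square and using Step 1,
$$
\mathbb E_I\{L-f(U)\}^2\to\mathbb E_{Q_0}\{\ell-f(G)\}^2.
$$
The $Y_r$ are multiples of the Taylor coefficients of $a\mapsto G_a$, so they are determined by the $G_a$ with small rational $a$. The right side can therefore be made arbitrarily small.

Let $\pi$ be a finitely supported prior on $\mathcal X_\rho$, and let $L_\pi$ and $\ell_\pi$ be the corresponding averages. Approximating each component as above shows that $\mathbb E_I(L_\pi-t)_+\to\mathbb E_{Q_0}(\ell_\pi-t)_+$. Any test with $\mathbb E_I\psi\le\alpha$ has mixture power at most $t\alpha+\mathbb E_I(L_\pi-t)_+$ for every $t\ge0$. Hence
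$$
\limsup\beta_n(\rho,\alpha)\le\inf_{t\ge0}\big\{t\alpha+\mathbb E_{Q_0}(\ell_\pi-t)_+\big\}.
$$
The right side is the Neyman–Pearson power against $\pi$. By (F3), $\limsup\beta_n\le\beta^*$. This argument uses the level constraint only at $\Sigma=I$.

Testing against a single alternative, and using continuity of $\mu(\mathbf x)$, also gives
$$
\beta^*(\rho,\alpha)\le\Phi\big(j\sqrt{\varphi(y^2/c)}-z_\alpha\big)\quad\text{if }j\varphi(y)=\rho\text{ and }0<y<\min(1,\sqrt c).\tag{8}
$$

**Step 3: the lower bound for $c\ge1$.** Let $x\in(0,1)$ solve $\varphi(x)=\rho$, and take $a=x/c\in\mathcal A$. By Theorem 2.3, the worst-case power of $\psi_a$ tends to the right side of (8) with $j=1$. Thus $\liminf\beta_n\ge\beta^*$.

**Step 4: the lower bound for $c<1$.** Fix $0<\eta<\alpha/2$. By Theorem 2.3 there is $\bar\rho>\rho$ such that $\mathbf 1\{U_1>\bar\rho/2\}$ has limiting size below $\eta$ and limiting worst-case power above $1-\eta$ on $\{h\ge\bar\rho\}$.

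It remains to treat $\rho\le h\le\bar\rho$. For these matrices the $x_i$ lie in a fixed compact subset of $(-\infty,1)$, and $\sum_ix_i^2$ is bounded. Attach to each matrix the measure $\nu=\sum_ix_i^2\delta_{x_i}$. Let $\mathcal K$ be the weak closure of these measures over all $d$, which is compact. Ordering the $x_i$ by absolute value and passing to a diagonal subsequence shows that every $\nu\in\mathcal K$ has the form
$$
\nu=\gamma\delta_0+\sum_{i\ge1}x_i^2\delta_{x_i},\qquad\gamma\ge0,\qquad\gamma/4+\sum_i\varphi(x_i)\ge\rho.
$$
Put $\mu_r(\nu)=(2r)^{-1/2}c^{-r/2}\int x^{r-2}\,d\nu$. The shift $h_a=\int\varphi(ax)x^{-2}\,d\nu$ is continuous on $\mathcal K$. For all $a$ below some $a_0>0$, it is the mean of $G_a$ under $Q_{\mu(\nu)}$.

Let $\psi^*$ be a maximin test of level $\alpha-2\eta$ in the sequence problem. Modify it to equal one on the event
$$
\Omega=\Big\{\liminf_{N\to\infty}\frac1{\log N}\sum_{r\le N,\ r\text{ even}}\frac{Y_r}{\sqrt r}>0\Big\}.
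$$
This event is $Q_0$-null by Kolmogorov's strong law, since $\sum_r(r\log^2r)^{-1}<\infty$. We claim that $\psi^*$ has power at least $\beta^*(\rho,\alpha-2\eta)$ at every $\nu\in\mathcal K$.

- If some $|x_i|\ge\sqrt c$, then $\mu_r(\nu)\ge(2r)^{-1/2}$ for all even $r$. So $\Omega$ has probability one.
- Otherwise, fix $\gamma'>\gamma$, keep the first $N$ terms $x_i$, and append $N$ copies of $\sqrt{\gamma'/N}$. For large $N$ this sequence belongs to $\mathcal X_\rho$. Its mean vector approaches $\mu(\nu)$ in $\ell^2$ as $N\to\infty$ and then $\gamma'\downarrow\gamma$. Power is continuous in $\ell^2$, so the claim follows.

Let $\beta_n'$ be the maximin power on $\{\rho\le h\le\bar\rho\}$ among tests of level $\alpha-\eta$ based on $R$. The law of $R$ is the same throughout Model $D$. By (F3), there is a finitely supported prior $\pi_n$ against which no such test has average power above $\beta_n'+1/n$.

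Take a subsequence that realizes $\liminf\beta_n'$ and along which the images of $\pi_n$ converge weakly to a law $\pi$ on $\mathcal K$. Under these mixtures, $(U_a)_{a<a_0}$ converges in finite-dimensional law to $(G_a)_{a<a_0}$ under $Q_\pi=\int Q_{\mu(\nu)}\,d\pi(\nu)$.

These $G_a$ determine $Y$. We can therefore approximate $\psi^*$ to within $\eta/2$ in $L^1(Q_0+Q_\pi)$ by a continuous $[0,1]$-valued function $f$ of finitely many of them. For large $n$ in the subsequence, $f(U)$ has level $\alpha-\eta$ and average power at least $\beta^*(\rho,\alpha-2\eta)-\eta$. Thus $\liminf\beta_n'\ge\beta^*(\rho,\alpha-2\eta)-\eta$.

The maximum of a test attaining $\beta_n'$ and $\mathbf 1\{U_1>\bar\rho/2\}$ has level $\alpha$ for large $n$. Hence
$$
\liminf\beta_n(\rho,\alpha)\ge\beta^*(\rho,\alpha-2\eta)-\eta\ge(1-2\eta/\alpha)\,\beta^*(\rho,\alpha)-\eta.
$$
Now let $\eta\to0$. ∎

### Proof of Theorem 3.2

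By Theorem 2.3 and (1), the effect size of $\psi_a$ is
$$
\frac{\varphi(ax)}{\sigma_a}=\frac{\langle\mu(x),\mu(ca)\rangle}{\|\mu(ca)\|}\le\|\mu(x)\|=\delta.
$$
Equality holds exactly when $\mu(ca)$ and $\mu(x)$ are proportional, that is, when $ca=x$. The assumption $\rho<\rho_c$ ensures that $x/c\in\mathcal A$ and $\kappa(x/c)>0$. Together with (8) for $j=1$ and Theorem 3.1, this proves the first two assertions.

Now take $a=x/c$, so that $\sigma_a=\delta$ and $\varphi(ax)=\delta^2$. The first inequality in (6) shows that $e^{U_a}$ is uniformly integrable under Model $D$. The log Bayes factor of Proposition 2.1 is therefore $U_a-\delta^2/2+o(1)$, with a deterministic remainder. By Theorem 2.3, both worst-case error probabilities at the threshold zero tend to $\Phi(-\delta/2)$.

For any other sequence of tests, pass to a subsequence along which the size converges. The lower limit of the error sum is then at least
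$$
\inf_\alpha\{\alpha+1-\Phi(\delta-z_\alpha)\}=2\Phi(-\delta/2).\qquad∎
$$

### Proof of Theorem 3.3

Theorem 2.3 with $a=1$ gives the worst-case power of $\psi_1$, and hence the lower bound in (2). The upper bound is (8), which applies because $y\le c<\sqrt c$. If $\rho=j\rho_c$, then $y=c$ and the two bounds coincide.

Suppose that $\rho/\rho_c$ is not an integer, and put
$$
q(\mathbf x)=\sum_ix_i^2(x_i-c)^2.
$$
We claim that for some $\eta>0$, every $\mathbf x\in\mathcal X_\rho$ has either $\sum_i\varphi(x_i)\ge\rho+\eta$ or $q(\mathbf x)\ge\eta$.

If not, there is a sequence of such $\mathbf x$ with $\sum_i\varphi(x_i)\to\rho$ and $q(\mathbf x)\to0$. The entries with $x_i\le c/2$ have sum of squares at most $4q(\mathbf x)/c^2$, so their contribution to $\sum_i\varphi(x_i)$ vanishes. The other entries are bounded in number, and all of them tend to $c$. Then $\rho$ is an integer multiple of $\varphi(c)$, a contradiction.

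Let $V$ be the linear combination of $Y_2,Y_3,Y_4$ whose mean under $\mu(\mathbf x)$ is $q(\mathbf x)$, and let $v$ be its variance. Since $q(c)=0$, its coefficient vector is orthogonal to $\mu(c)$, so $V$ is independent of $G_1$. For $0<\epsilon\le1$, the statistic $G_1+\epsilon V$ has mean at least $\rho+\epsilon\eta$ throughout $\mathcal X_\rho$, and variance $\rho_c+\epsilon^2v$. For small $\epsilon$,
$$
\frac{\rho+\epsilon\eta}{\sqrt{\rho_c+\epsilon^2v}}>\frac{\rho}{\sqrt{\rho_c}}.
$$
The lower bound in (2) is therefore strict. By Theorem 3.1, $\psi_1$ is not asymptotically maximin. ∎

### Proof of Theorem 3.4

We first prove (3). Put $v_i=d\Sigma_{ii}/\operatorname{tr}\Sigma$ and $w_i=(s_n)_{ii}/(n\Sigma_{ii})$, and let
$$
g=h^C(\Sigma_\circ)=\sum_i\varphi(1-v_i),\qquad u^2=\sum_i(v_i-1)^2.
$$
Then $u\le d$, and $u=O(1+g)$ by Lemma 1(a). With $\bar w=\sum_iw_i/d$ and $\hat w=\sum_iv_iw_i/d$,
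$$
T^C=g+\frac d2\log\frac{\hat w}{\bar w}+\sum_i\varphi(1-w_i)-d\,\varphi(1-\bar w).
$$
The covariance matrix of $(w_i)$ has entries $2P_{il}^2/n$, so its operator norm is $O(1/n)$. The second term is therefore $O_p(u/\sqrt n)$ and the last is $O_p(1/n)$. The third term has mean $-\frac d2\mathbb E\log(\chi_n^2/n)\to c/2$, and variance $O(d/n^2)$ by the Poincaré inequality. This proves (3).

Step 2 of the proof of Theorem 3.1 gives the upper bound on power, because $I$ belongs to Model $C$ and $h^C\ge h$.

For the lower bound, fix $0<\eta<\rho$. Reject Model $C$ if $T^C>c/2+\eta/2$, or if an asymptotically maximin test of Model $D$ at separation $\rho-\eta$ rejects. By (3), the size is at most $\alpha+o(1)$. An alternative with $h\ge\rho-\eta$ is detected with probability at least $\beta^*(\rho-\eta,\alpha)-o(1)$. Any other alternative has $g>\eta$, and has bounded $\|\Delta\|_F$ by Lemma 1(a). By (3), it is detected with probability tending to one.

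Finally, appending $N$ copies of $\sqrt{4\eta/N}$, for large $N$, takes a member of $\mathcal X_{\rho-\eta}$ into $\mathcal X_\rho$ and moves its mean vector by $O(\eta)$ in $\ell^2$. Hence $\beta^*(\rho-\eta,\alpha)\ge\beta^*(\rho,\alpha)-O(\eta)$. Letting $\eta\to0$ completes the proof. ∎
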